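\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Pairwise models of $n$ neurons can imitate common input once their correlations vary by more than order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a large population of identical neurons, common input produces a broad spike count distribution, frequent silence and a diverging specific heat. The pairwise maximum entropy model produces none of these. We determine how much heterogeneity this distinction tolerates. Let $n$ neurons have firing probabilities within $\max(\delta,n^{-1/2})$ of $\mu$ and covariances within $\delta$ of $\sigma>0$, and let $v=\mu(1-\mu)-\sigma>0$. If $n\delta$ stays below a constant smaller than $v$, every pairwise model is bimodal, has bounded specific heat, and is silent with exponentially small probability. For every constant larger than $v$ there are counterexamples to all three statements. Whenever $n\delta\to\infty$, some pairwise model without hidden neurons reproduces the limiting count distribution, entropy rate and specific heat of common input, and its exact probability of silence. If the eigenvalues of the covariance matrix are bounded away from zero, the threshold for entropy and specific heat is instead $n^{-1/2}$, up to logarithmic factors.
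\end{abstract}

\maketitle

Which features of population activity require interactions beyond second order? The usual test compares a recording with the pairwise maximum entropy (MaxEnt), or Ising, model that has the same firing probabilities and correlations \cite{Schneidman,Tkacik}. Macke, Opper and Bethge \cite{Macke}, building on Amari et al.\ \cite{Amari}, carried out this comparison analytically for threshold neurons with Gaussian common input, the \emph{Dichotomized Gaussian} (DG). The DG has a continuous limiting distribution of spike counts, is often silent, and has a specific heat proportional to population size. Its Ising fit has two sharp peaks, is almost never silent, and has finite specific heat. They attributed these differences to higher-order correlations. Their derivation is for identical neurons. For heterogeneous populations they conjectured that the effect on sparsity persists, and reported simulations for the specific heat.

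Later work has supported this picture. Rostami et al.\ gave evidence that the bimodality of the Ising fit survives inhomogeneity \cite{Rostami}. The two-peak solution reappears in mean-field models of recordings from thousands of cells \cite{DiCarlo,Carcamo}, and latent inputs are now a standard explanation for signatures of criticality \cite{Schwab,Nonnenmacher}. On the other hand, pairwise models approximate some strongly coupled higher-order systems well in simulations \cite{Merchan}. The range of entropies compatible with given homogeneous moments has also been studied \cite{Albanna}. To our knowledge, it has not been determined how far the moments can depart from homogeneity before the MaxEnt model itself changes character.

Here, we answer this question in the worst case over perturbations. We prove that the conclusions of \cite{Macke} about the Ising model extend to covariances which deviate from their common value by up to $v/n$, where $v$ is the private variance of a neuron, and that the constant $v$ is optimal. Beyond order $1/n$, we construct pairwise models which share all of the above properties of the DG. Finally, we locate a second threshold near $n^{-1/2}$ for covariance matrices which are not close to singular.

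\paragraph{Heterogeneity is measured by the largest deviation of a covariance.}
A population state is $x\in\{0,1\}^n$, with spike count $K=\sum_i x_i$ and rate $R=K/n$. A \emph{pairwise model} is a law
\[
Q(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big)
\]
with finite parameters. Equivalently, $\log Q$ is a polynomial of degree at most two. It is the MaxEnt law for its own means $\mu_i$ and covariance matrix $\Sigma$. We study its entropy $S$, its probability of silence $Q(0)$, and its specific heat at unit temperature, $c=\Var_Q(\log Q)/n$. Logarithms are natural, $\eta(r)=-r\log r-(1-r)\log(1-r)$, and $D$ is the Kullback--Leibler divergence. All limits are for $n\to\infty$, and $C$ denotes constants independent of $n$.

Fix $\mu\in(0,1)$ and $0<\sigma<\mu(1-\mu)$, and put
\[
v=\mu(1-\mu)-\sigma .
\]
For $\delta=\delta_n$, we call a law \emph{$\delta$-homogeneous} if
\[
|\Sigma_{ij}-\sigma|\le\delta\quad(i\ne j),\qquad |\mu_i-\mu|\le\max(\delta,n^{-1/2}).
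\]

Let $B_r$ be the law of independent neurons with firing probability $r$, so that $B_0$ is silence. Define $r_{1,2}=\frac12\mp\sqrt{1/4-v}$, and let $w_1,w_2>0$ solve $w_1+w_2=1$ and $w_1r_1+w_2r_2=\mu$. Then $r_a(1-r_a)=v$, and the mixture
\[
M=w_1B_{r_1}+w_2B_{r_2}
\]
has means $\mu$ and covariance matrix $\Sigma_0=vI+\sigma\one\one^\top$. The rates $r_1,r_2$ are the two peaks found in \cite{Macke}.

The homogeneous DG with these moments is $\int B_r f(r)\dd r$ for a density $f=f_{DG}$ on $(0,1)$ with mean $\mu$ and variance $\sigma$. For any density with this mean and variance we write
\[
s_f=\int\eta(r) f(r)\dd r,\qquad c_f=\int(\eta(r)-s_f)^2f(r)\dd r>0 .
\]
In the DG, $R$ converges in law to $f$, $S/n\to s_f$ and $c/n\to c_f$ \cite{Macke}.

We use one standard fact about exponential families on a finite set. Every point in the interior of the convex hull of the values of the sufficient statistics is the mean of a member with finite parameters \cite[Thm.~3.3]{WJ}. In particular, every law of full support has the same first and second moments as some pairwise model. We also need an inequality which turns bounds on divergence into bounds on specific heat.

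\begin{lemma}\label{lem:var}
If $Q$ and $U$ are laws and $U(x)\ge e^{-Cn}$ for all $x$, then
$\E_Q\log^2(Q/U)\le Cn\,[D(Q\|U)+1]+1$.
\end{lemma}

\begin{proof}
Let $F=\log(Q/U)\le Cn$, with positive and negative parts $F_\pm$. For $k=1,2$ we have $\E_QF_-^k=\E_U e^FF_-^k\le1$. Also $\E_QF_+^2\le Cn\,\E_QF_+=Cn\,[D(Q\|U)+\E_QF_-]$.
\end{proof}

\paragraph{Below the threshold, every pairwise model is bimodal and rarely silent.}
The following result makes no assumption on the couplings $J_{ij}$.

\begin{theorem}\label{thm:stable}
Fix $\epsilon>0$, and let $Q$ be a sequence of $\delta$-homogeneous pairwise models. Suppose that either
\begin{enumerate}
\item[(i)] $\delta\le(v-\epsilon)/n$, or
\item[(ii)] $\delta=o(1/\sqrt{n\log n})$ and $\Sigma\succeq\epsilon I$.
\end{enumerate}
Then $R$ converges in law to the variable equal to $r_a$ with probability $w_a$, and, for large $n$,
\[
S/n=\eta(r_1)+o(1),\qquad c\le C(1+n^2\delta^2),\qquad Q(0)\le e^{-n/C}.
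\]
In particular $c$ is bounded in case (i), and $c=o(n)$ in case (ii).
\end{theorem}

In case (i), the matrix $\Sigma-\sigma\one\one^\top$ has diagonal entries $v+o(1)$, and the absolute values of its other entries sum to at most $v-\epsilon$ in each row. Hence $\Sigma\succeq(\epsilon/2)I$ for large $n$, and it suffices to treat case (ii). We may assume $\epsilon\le1/4$ and $\delta\ge1/n$. We put $\kappa=n^2\delta^2$, so that $1\le\kappa=o(n)$.

We compare $Q$ with the Curie--Weiss model
\[
W(x)=Z^{-1}e^{-nJR(1-R)},\qquad J=\frac{\log(r_2/r_1)}{r_2-r_1}.
\]
Let $g(r)=\eta(r)-Jr(1-r)$ and $\Delta(r)=\min_a|r-r_a|$. The derivative $g'$ vanishes at $r_1$, $1/2$ and $r_2$, and $g''$ has at most two zeros. Thus $r_1$ and $r_2$ are the only maxima of $g$. They are nondegenerate and of equal height, so $g(r)\le g(r_1)-\Delta(r)^2/C$. The coefficient $\binom nk$ is at most $e^{n\eta(k/n)}$, and is of order $n^{-1/2}e^{n\eta(k/n)}$ when $k/n$ stays away from $0$ and $1$. Summing over $k$ gives
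\begin{equation}\label{eq:W}
\log Z=ng(r_1)+O(1),\qquad \E_W\,e^{n\Delta(R)^2/C}\le C .
\end{equation}
Since $g'(r_a)=0$, we also have, for every state,
\begin{equation}\label{eq:dom}
\log(B_{r_a}/W)=-nJ(R-r_a)^2+\log Z-ng(r_a)\le C .
\end{equation}
The main step is to realize the perturbed moments \emph{exactly} by some law close to $W$.

\begin{lemma}\label{lem:match}
Let $1/n\le\delta=o(1/\sqrt{n\log n})$. Let numbers $\mu_i=\mu+O(n^{-1/2})$ and a matrix $\Sigma\succeq\epsilon I$ satisfy $\Sigma_{ii}=\mu_i(1-\mu_i)$ and $\Sigma_{ij}=\sigma+O(\delta)$ for $i\neq j$, uniformly in the indices. For large $n$ there is a law $T$ on $\{0,1\}^n$ with these means and covariances and with $D(T\|W)=O(\kappa)$. Moreover, $\sigma\one\one^\top\preceq3\Sigma$.
\end{lemma}

\begin{proof}
\emph{Splitting into two phases.}
Put $\Sigma'=\Sigma-\epsilon I$ and $\ell=\Sigma'\one/\sqrt{\one^\top\Sigma'\one}$. Then $\ell_i=\sqrt\sigma+O(\delta)$, and $\ell\ell^\top\preceq\Sigma'$ by the Cauchy--Schwarz inequality. Since $|\ell-\sqrt\sigma\one|^2=O(n\delta^2)=o(1)$, we get $\sigma\one\one^\top\preceq2\ell\ell^\top+o(1)I\preceq3\Sigma$.

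The matrix $\Gamma=\Sigma-\ell\ell^\top\succeq\epsilon I$ has diagonal entries $v+o(1)$ and off-diagonal entries $O(\delta)$. For $a=1,2$ we will construct a law $T_a$ with means and covariances
\[
q_i=\mu_i+\frac{r_a-\mu}{\sqrt\sigma}\,\ell_i,\qquad
G_{ij}=\Gamma_{ij}\ \ (i\ne j),\qquad G_{ii}=q_i(1-q_i),
\]
and with $D(T_a\|B_{r_a})=O(\kappa)$. Under the weights $w_a$, the factor $(r_a-\mu)/\sqrt\sigma$ has mean zero and variance one. So $T=w_1T_1+w_2T_2$ has the required moments, and $D(T\|W)=O(\kappa)$ by convexity and \eqref{eq:dom}.

Fix $a$. For sets $A$ of one or two neurons, the functions $\phi_A=\prod_{i\in A}[(x_i-r_a)/\sqrt v]$ are centered and orthonormal under $B_{r_a}$. Prescribing $q$ and $G$ amounts to prescribing values $t_A$ for their means. To leave room for a final correction, we first aim at the values $t_A/(1-n^{-2})$. This changes the entries of $q$ and $G$ by $O(n^{-2})$, and we keep the same names. For large $n$,
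\[
q_i=r_a+O(n^{-1/2}),\qquad G_{ij}=O(\delta)\ \ (i\ne j),\qquad G\succeq(\epsilon/2)I .
\]

\emph{Sampling one neuron at a time.}
We use a truncated version of Qaqish's conditional linear family \cite{Qaqish}. Factor $G=(I+L)H(I+L)^\top$, with $L$ strictly lower triangular and $H$ diagonal. The entries $H_i$ are Schur complements, so $H_i\ge\epsilon/2$ and
\[
\sum_{j<i}L_{ij}^2H_j=G_{ii}-H_i=G_{i,<i}\,(G_{<i,<i})^{-1}G_{<i,i}\le\frac2\epsilon\sum_{j<i}G_{ij}^2 .
\]
Therefore
\begin{equation}\label{eq:rows}
\max_i\sum_jL_{ij}^2=O(n\delta^2)=o(1/\log n).
\end{equation}
Define a law $T'$ recursively. Given $X_1,\dots,X_{i-1}$, put $\hat p_i=q_i+\sum_{j<i}L_{ij}e_j$. Let neuron $i$ fire with probability $p_i$, the point of $[0,1]$ nearest to $\hat p_i$, and put $e_i=X_i-p_i$. The $e_i$ are martingale differences bounded by one.

Call a quantity \emph{negligible} if it is smaller than every power of $1/n$, uniformly in its indices. By Azuma's inequality and \eqref{eq:rows}, the probability that $p_i\ne\hat p_i$ is negligible. Also $|p_i-\hat p_i|=O(\sqrt n)$ always, and $X-q=(I+L)e+(p-\hat p)$. Up to negligible errors, it follows that
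\[
\E X=q,\qquad \Cov X=(I+L)H'(I+L)^\top,
\]
where $H'$ is diagonal with $H_i'=\E e_i^2$. Because $X_i$ is binary, its variance is determined by its mean, and so equals $G_{ii}$ up to a negligible error. Thus
\[
(H_i'-H_i)+\sum_jL_{ij}^2(H_j'-H_j)
\]
is negligible. By \eqref{eq:rows}, so is $\max_i|H_i'-H_i|$, and hence so is every entry of $\Cov X-G$. The chain rule, and the bound of a divergence by the $\chi^2$ distance, give
\[
D(T'\|B_{r_a})\le\frac1v\sum_i\E(p_i-r_a)^2
\le\frac1v\sum_i\Big[(q_i-r_a)^2+\sum_jL_{ij}^2\Big]=O(\kappa).
\]

\emph{Removing the remaining error.}
The numbers $u_A=n^2[t_A-(1-n^{-2})\E_{T'}\phi_A]$ are negligible. So $1+\sum_Au_A\phi_A$ takes values in $[0,2]$ for large $n$, and is a density with respect to $B_{r_a}$. The law
\[
T_a=(1-n^{-2})T'+n^{-2}\Big(1+\sum_Au_A\phi_A\Big)B_{r_a}
\]
has $\E\phi_A=t_A$ exactly. By convexity, $D(T_a\|B_{r_a})=O(\kappa)$.
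\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Apply Lemma~\ref{lem:match} to the moments of $Q$. As $\log(Q/W)$ is quadratic, it has the same mean under $Q$ and $T$. Hence
\[
D(Q\|W)=D(T\|W)-D(T\|Q)=O(\kappa).
\]
The inequality $\E_QF\le D(Q\|W)+\log\E_We^F$ and \eqref{eq:W} now give $\E_Q\Delta(R)^2=O(\kappa/n)=o(1)$. Together with $\E_QR\to\mu$, this identifies the limit law of $R$. Since $|R(1-R)-v|\le\Delta(R)$, we also obtain
\[
S=nJ\,\E_QR(1-R)+\log Z-D(Q\|W)=n\eta(r_1)+o(n)
\]
and $\Var_Q\log W\le n^2J^2\,\E_Q\Delta(R)^2=O(n\kappa)$. Lemma~\ref{lem:var} gives $\Var_Q\log(Q/W)=O(n\kappa)$. Thus $c=O(\kappa)$.

For the probability of silence, we show that $Q$ has the same first and second moments as $(1-\tau)\tilde T+\tau M$ for some law $\tilde T$, where $\tau=\epsilon/12$. Put $u_i=\mu_i-\mu$, so that $|u_i|\le n^{-1/2}$ and $|u|\le1$. We need $\tilde T$ to have means $\mu+u_i/(1-\tau)$ and covariance matrix $\tilde\Sigma$, where
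\[
(1-\tau)\tilde\Sigma=\Sigma-\tau\Sigma_0-\frac{\tau}{1-\tau}uu^\top
\succeq(1-3\tau)\Sigma-3\tau I\succeq\frac\epsilon2I .
\]
Here we used $\sigma\one\one^\top\preceq3\Sigma$. The off-diagonal entries of $\tilde\Sigma$ are $\sigma+O(\delta)$. Its diagonal is consistent with the means, because the relation $\E x_i^2=\E x_i$ is linear. So Lemma~\ref{lem:match} provides $\tilde T$. Since $\log Q$ is quadratic and nonpositive,
\[
-n\log2\le\E_Q\log Q\le\tau\,\E_M\log Q .
\]
Now let $\psi(r)=-n^{-1}\E_{B_r}\log Q$. This is a polynomial of degree at most two, and $\psi\ge\eta\ge0$ on $[0,1]$ by Gibbs' inequality. The last display shows that $\psi(r_1),\psi(r_2)\le C$. Write $\psi$ as its linear interpolant at $r_1,r_2$ plus a multiple of $(r-r_1)(r-r_2)$. The conditions $\psi(0)\ge0$ and $\psi(1/2)\ge0$ bound this multiple from both sides, so $|\psi'|\le C$ on $[0,1]$. Therefore
\[
-n^{-1}\log Q(0)=\psi(0)\ge\max_r\,[\eta(r)-Cr]=\log(1+e^{-C})>0 .\qedhere
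\]
\end{proof}

Theorem~\ref{thm:stable} confirms the sparsity conjecture of \cite{Macke} for weakly heterogeneous inputs. Consider a DG with equal thresholds whose input correlation matrix satisfies $\Lambda\succeq\epsilon'I$ and $\max_{i\ne j}|\Lambda_{ij}-\lambda|=o(1/\sqrt{n\log n})$, for fixed $\epsilon'>0$ and $0<\lambda<1$. Each input then contains private noise of variance $\epsilon'$. Conditioning on the rest of the input shows that $\Sigma\succeq\epsilon I$ for some $\epsilon>0$. As $\Sigma_{ij}$ is a smooth function of $\Lambda_{ij}$, case (ii) applies, and the Ising fit is silent with probability at most $e^{-n/C}$. In contrast, the DG is silent with probability at least $n^{-C}$. Indeed, by Slepian's inequality \cite{Slepian}, lowering all input correlations to $\lambda/2$ can only lower this probability. In that homogeneous model, a common input below $-C\sqrt{\log n}$ has probability $n^{-O(1)}$, and silences the population with probability at least $1/2$.

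\paragraph{Pairwise couplings can emulate hidden units.}
A binary hidden unit coupled to all neurons acts as a common input, as in a restricted Boltzmann machine \cite{LeRoux}. We cannot reserve a neuron for this role, since its correlations would stand out. Instead, we store the hidden unit in the \emph{difference} $y$ between the spike counts of two large groups. The quadratic penalty $y(y-1)$, familiar from the hypermetric inequalities \cite{Deza}, confines this integer to $\{0,1\}$. As we will see, this changes each covariance only by order $1/n$.

\begin{lemma}\label{lem:hidden}
Fix $n$. Let $y_1,\dots,y_d$ be linear forms in $x$ with integer coefficients, and let $\Omega_a$ be the set on which $y_a=1$ and the other forms vanish. Let $P$ be a law on $\{0\}\cup\Omega_1\cup\dots\cup\Omega_d$ with $P(0)=p\in(0,1)$. Suppose that $\log P=F+F_a$ on $\Omega_a$, where $F$ is quadratic and each $F_a$ is affine. Then $P$ is a limit of pairwise models with $Q(0)=p$.
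\end{lemma}

\begin{proof}
Put $Y=\sum_ay_a$ and $V=Y(Y-1)+\sum_ay_a(y_a-1)$. The integer $V$ is nonnegative. It vanishes exactly on the sets $\Omega_a$ and on the set where all $y_a=0$. Consider the pairwise models
\[
Q_{s,t}\propto\exp\Big(F+\sum_ay_aF_a+tY-s(1-Y)K-s^2V\Big).
\]
As $s\to\infty$, the weight of a state tends to zero if $V>0$, or if $V=Y=0$ and $K>0$. The remaining weights are $e^{F(0)}$ at $0$ and $e^tP(x)$ on the sets $\Omega_a$. The convergence is locally uniform in $t$, and the limit law is $P$ at $t_0=F(0)-\log p$. The limiting probability of silence is strictly decreasing in $t$. So the intermediate value theorem gives $t(s)\to t_0$ with $Q_{s,t(s)}(0)=p$ for large $s$.
\end{proof}

For fixed $n$, the moments, marginals, entropy and specific heat are continuous functions of the law. In the next two proofs it therefore suffices to construct $P$.

\paragraph{The threshold $v/n$ is sharp.}
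One emulated hidden unit is enough to violate all four conclusions of Theorem~\ref{thm:stable}.

\begin{theorem}\label{thm:sharp}
For every $\epsilon>0$ there are $p>0$ and, for all large even $n$, pairwise models which are $(v+\epsilon)/n$-homogeneous and satisfy
\[
Q(0)=p,\qquad\liminf c/n\ge pv^2,\qquad\limsup S/n<\eta(r_1).
\]
\end{theorem}

\begin{proof}
Split the population into two halves with counts $K_+$ and $K_-$, and let $y=K_+-K_-$. On $\Omega=\{y=1\}$ the count $K$ takes the values $1,3,\dots,n-1$. Let $P$ give mass $p$ to silence, and distribute the rest over $\Omega$ in proportion to $\exp(h'K+J'K^2)$. We choose $h'$ and $J'$ so that
\[
\E K=n\mu,\qquad \Var K=n^2\sigma+n(v+\mu p).
\]
This asks for the conditional mean of $(R,R^2)$ on $\Omega$ to be $(\mu,\ \mu^2+\sigma+O(1/n))/(1-p)$. As $\mu^2<\mu^2+\sigma<\mu$, for small $p$ the limit of this point is interior to the convex hull of $\{(r,r^2):0\le r\le1\}$. For large $n$ the point is then interior to the hull of the available values, so $h'$ and $J'$ exist. We also take $\mu p<\min(\epsilon,v)$. Lemma~\ref{lem:hidden} applies to $P$.

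We have $K_\pm=(K\pm y)/2$, $\E y=1-p$, $\Var y\le1$ and $\Cov(K,y)=n\mu p$. The law is invariant under permutations within each half, so the firing probabilities are $\mu\pm(1-p)/n$. The three distinct covariances satisfy
\[
n^2\Sigma_{+-}=\Var K-\Var y,\qquad
n(n-2)\Sigma_{\pm\pm}=\Var(K\pm y)-2n\mu(1-\mu)+O(1).
\]
Up to errors $O(n^{-2})$, this gives
\[
\Sigma_{+-}=\sigma+\frac{v+\mu p}n,\qquad
\Sigma_{++}=\sigma-\frac{v-3\mu p}n,\qquad
\Sigma_{--}=\sigma-\frac{v+\mu p}n .
\]
For large $n$, all three are strictly within $(v+\epsilon)/n$ of $\sigma$.

Given $K=k>0$, the state is uniform on $\binom{n/2}{(k+1)/2}\binom{n/2}{(k-1)/2}=e^{n\eta(k/n)+O(\log n)}$ patterns. Hence $S/n=\E\eta(R)+o(1)$. Also $\E R(1-R)\to v$. From $\eta(r)\ge r(1-r)$ we get $S\ge(v-o(1))n$. The silent state alone therefore contributes $p(S+\log p)^2\ge(pv^2-o(1))n^2$ to $\Var\log P$. Finally, $g(0)=0<g(r_1)$, so
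\[
S/n=\E g(R)+Jv+o(1)\le\eta(r_1)-p\,g(r_1)+o(1).\qedhere
\]
\end{proof}

For firing probability $0.1$ and correlation coefficient $0.1$, we have $\sigma=0.009$ and $v=0.081$. The threshold is then a relative variation of $9/n$ in the covariances.

\paragraph{Beyond order $1/n$, pairwise models can reproduce the signatures of common input.}
With several hidden units we can prescribe the whole count distribution and, separately, the probability of silence.

\begin{theorem}\label{thm:mimic}
Let $f$ be any density on $(0,1)$ with mean $\mu$ and variance $\sigma$. Let $p_n>0$ tend to zero, and let $n\delta\to\infty$. For large $n$ there are $\delta$-homogeneous pairwise models such that $R$ converges in law to $f$, and
\[
S/n\to s_f,\qquad c/n\to c_f,\qquad Q(0)=p_n .
\]
For each fixed $k$, the joint law of any $k$ neurons converges to their law under $\int B_rf(r)\dd r$, uniformly in the choice of neurons.
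\end{theorem}

\begin{proof}
First fix $d\ge3$. Constants may depend on $d$. Gaussian quadrature for $f$ gives distinct nodes $z_1,\dots,z_d\in(0,1)$ and weights $\pi_a>0$ which reproduce the moments of $f$ of orders $0,\dots,2d-1$. By solving a Vandermonde system, we can change three weights by $O(p_n)$ so that the new weights satisfy
\[
\sum_a\pi_a'=1-p_n,\qquad\sum_a\pi_a'z_a=\mu,\qquad\sum_a\pi_a'z_a^2=\mu^2+\sigma .
\]
They are positive for large $n$. Choose $d$ pairs of groups of neurons, all groups disjoint and of size $b=\lfloor n/(2d)\rfloor$. Let $y_a$ be the count of the first group of pair $a$ minus that of the second. Lemma~\ref{lem:hidden} applies, with $F=0$, to
\[
P=p_nB_0+\sum_a\pi_a'\,B_{z_a}(\,\cdot\mid\Omega_a).
\]

Consider one component, and write $z=z_a$. The pairs of groups and the leftover neurons are independent, and the law is invariant under permutations within each group. In a pair conditioned on the difference $y\in\{0,1\}$, the count $j$ of the second group has law
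\[
\omega(j)\propto\mathrm{Bin}(j)\,\mathrm{Bin}(j+y),
\]
where $\mathrm{Bin}$ is binomial with parameters $b$ and $z$. By the local limit theorem, $\max\mathrm{Bin}$ and the normalizing sum are both of order $b^{-1/2}$. Thus $\omega\le C\,\mathrm{Bin}$, and $\E(j-bz)^2=O(b)$. Summing the identity
\[
(1-z)^2j(j+y)\,\omega(j)=z^2(b-j+1)(b-j-y+1)\,\omega(j-1)
\]
over $j$ gives $(1-z)^2\,\E\,j(j+y)=z^2\,\E(b-j)(b-j-y)$. Expanding both sides about $j=bz$ yields $2bz(1-z)\,\E(j-bz)=O(b)$. Therefore $\E j=bz+O(1)$ and $\E j^2=b^2z^2+O(b)$. By symmetry within groups, this component has
\[
\E x_i=z+O(1/n),\qquad \E x_ix_{i'}=z^2+O(1/n)\quad(i\ne i').
\]
So the means and covariances of $P$ are within $C_d/n$ of $\mu$ and $\sigma$.

In component $a$, the rate of every group tends to $z_a$ in probability. Hence $R\to z_a$. Also, by symmetry within groups, any $k$ neurons become independent with firing probability $z_a$, uniformly in their choice. On $\Omega_a$,
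\[
-n^{-1}\log P=-R\log z_a-(1-R)\log(1-z_a)+O(n^{-1}\log n),
\]
which is bounded and tends to $\eta(z_a)$ in probability. The silent state contributes at most one to each of the first two moments of $-\log P$. Thus all the asserted limits hold with the quadrature measure in place of $f$.

These measures converge weakly to $f$ as $d\to\infty$, because their moments do. We finish by a diagonal argument, letting $d$ grow with $n$ so slowly that the errors still vanish and $C_d/n<\delta$.
\end{proof}

Taking $f=f_{DG}$, and $p_n$ equal to the probability of silence of the DG, gives the imitation announced above. The case $k=3$ shows that the strain of every triplet, another statistic examined in \cite{Macke}, also converges to its DG value.

\paragraph{Away from singular covariances, the threshold is near $n^{-1/2}$.}
The models just constructed have nearly singular covariance matrices, because the differences $y_a$ hardly fluctuate. By Theorem~\ref{thm:stable}(ii), this is unavoidable when $\delta=o(1/\sqrt{n\log n})$. We now show that this range is optimal up to logarithmic factors.

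\begin{theorem}\label{thm:cond}
Let $f$ be as in Theorem~\ref{thm:mimic}, and let $\theta>0$. There are $\epsilon>0$ and $O(n^{-1/2}\log n)$-homogeneous pairwise models such that, for all large $n$,
\[
\Sigma\succeq\epsilon I,\qquad|S/n-s_f|\le\theta,\qquad|c/n-c_f|\le\theta .
\]
\end{theorem}

Since $c_f>0$ and $s_f=\int gf+Jv<\eta(r_1)$, for small $\theta$ these models violate the conclusions of Theorem~\ref{thm:stable} on entropy and specific heat. The idea is to let a small subpopulation store random patterns of different rates, as in a Hopfield network \cite{Hopfield}. Its second moments force it to recall these patterns, and the other neurons must follow its rate.

\begin{proof}
\emph{The moments.}
Fix a quadrature $(z_a,\pi_a)_{a\le d}$ as above, for which the mean and variance of $\eta(z_a)$ are within $\theta/2$ of $s_f$ and $c_f$. Put $N=\lfloor n/\log n\rfloor$ and $m=\lfloor n/\sqrt{\log n}\rfloor$. For each $\alpha=(a,\nu)$ with $a\le d$ and $\nu\le N$, draw a pattern $\xi^\alpha\in\{0,1\}^m$ of \emph{level} $a$. All entries are independent, and those of level $a$ have mean $z_a$.

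The law $T_0$ picks $a$ with probability $\pi_a$ and $\nu$ uniformly. It sets the first $m$ neurons to $\xi^{(a,\nu)}$, and lets the others fire independently with probability $z_a$. For $0<\tau<1$, the law $T=(1-\tau)T_0+\tau M$ has full support. Let $Q$ be the pairwise model with the same first and second moments. Then $\Sigma\succeq\tau\Sigma_0\succeq\tau vI$. By Hoeffding's inequality and a union bound, with probability tending to one over the patterns, all these moments are within $O(\sqrt{\log n/N})=O(n^{-1/2}\log n)$ of those of $M$, for every $\tau$.

Give $\mathbb R^m$ the inner product $\langle x,x'\rangle=m^{-1}\sum_ix_ix_i'$. Let $\chi_0=\one$ and $\chi_\alpha=(\xi^\alpha-z_a\one)/\sqrt{z_a(1-z_a)}$. The matrix with these columns has independent, isotropic, uniformly sub-Gaussian rows, and $dN/m\to0$. Two standard results therefore hold with probability tending to one:
\begin{enumerate}
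\item[(a)] The Gram matrix of the $\chi$'s is within $o(1)$ of the identity in operator norm \cite[Thm.~5.39]{V1}.
\item[(b)] Uniformly over coefficients $\beta$ and intervals, the fraction of entries of $\sum_\alpha\beta_\alpha\chi_\alpha$ in the interval is within $o(1)$ of the corresponding probability for a fresh random row. This is the uniform law of large numbers for half-spaces, whose expected error is $O(\sqrt{dN/m})$ \cite[Thm.~8.3.23]{V2}.
\end{enumerate}
We fix patterns with all these properties.

\emph{Binary vectors near the span.}
We claim that a binary vector at distance $o(1)$ from the span of the $\chi$'s is at distance $o(1)$ from $0$, $\one$, a pattern, or the complement of a pattern. This is a sampled form of the Friedgut--Kalai--Naor theorem \cite{FKN}, and we give the short argument that we need.

By (a), the projection $\sum_\alpha\beta_\alpha\chi_\alpha$ of the vector has $|\beta|=O(1)$. By (b), the same sum evaluated on a fresh row approaches $\{0,1\}$ in probability. Suppose that $\sum_{\alpha\ne0}\beta_\alpha^2-\max_{\alpha\ne0}\beta_\alpha^2$ is bounded away from zero along a subsequence. Divide the nonconstant terms greedily into two independent sums whose variances differ by at most $\max_{\alpha\ne0}\beta_\alpha^2$. Both sums have variance bounded away from zero and bounded fourth moments. Along a further subsequence, $\beta_0$ converges, and the two sums converge in law to independent nonconstant variables. The sum of these limits takes at most two values. This is impossible, since a sum of two independent nonconstant variables has at least three points in its support.

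So, up to a vector of norm $o(1)$, the projection is $\beta_0\chi_0+\beta_\alpha\chi_\alpha$ for a single $\alpha$. Each of its two values occurs with frequency bounded away from zero, and so must approach $\{0,1\}$. This proves the claim.

\emph{Entropy and specific heat.}
Now let $\tau=\tau_n$ be any sequence tending to zero, and let $x'$ denote the state of the first $m$ neurons. We use three kinds of quadratic polynomial, each of which has the same mean under $Q$ as under $T$.

First, the squared distance of $x'$ from the span has mean at most $\tau$. So, with $Q$-probability tending to one, $x'$ is within $o(1)$ of one of the vectors listed in the claim.

Second, by (a), the polynomial $\sum_\nu\langle x',\chi_{(a,\nu)}\rangle^2$ is uniformly bounded and Lipschitz on the cube. It equals $z_a(1-z_a)+o(1)$ at the patterns of level $a$ and their complements, and $o(1)$ at the other listed vectors. Its mean under $T$ tends to $\pi_az_a(1-z_a)$. Hence $Q$ gives probability $\pi_a+o(1)$ to the states near patterns of level $a$ or their complements.

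Third, $(R-\langle x',\one\rangle)^2$ has mean $o(1)$. Since $\eta(r)=\eta(1-r)$, it follows that under $Q$ the variable $\eta(R)$ converges in law to $\eta(z_a)$, with $a$ drawn from $\pi$.

Let $U(x)=[(n+1)\binom nK]^{-1}$, so that $-\log U=n\eta(R)+O(\log n)$. By the MaxEnt property and concavity of entropy, $S(Q)\ge S(T)\ge(1-\tau)(n-m)\sum_a\pi_a\eta(z_a)$. Thus
\[
0\le D(Q\|U)=n\,\E_Q\eta(R)-S(Q)+O(\log n)\le o(n).
\]
This shows that $S/n$ tends to the mean of $\eta(z_a)$. Lemma~\ref{lem:var} gives $\E_Q\log^2(Q/U)=o(n^2)$, so $c/n$ tends to the variance of $\eta(z_a)$.

These limits hold for every sequence $\tau_n\to0$. Consequently some fixed $\tau>0$ makes both errors at most $\theta/2$ for all large $n$. Otherwise, choosing a bad population size $n_k>n_{k-1}$ for each $\tau=1/k$ would contradict them. We take $\epsilon=\tau v$.
\end{proof}

\paragraph{Conclusions}
We determined how far the description of the Ising model in \cite{Macke} extends to non-identical neurons. It holds for all perturbations of the covariances below $v/n$, and fails for some perturbations just above. Beyond order $1/n$, a continuous count distribution, the sparsity of the DG and a linearly diverging specific heat can all occur together without any interaction above second order. Excluding nearly singular covariance matrices restores the distinction, but for entropy and specific heat only up to about $n^{-1/2}$. An argument from these signatures to higher-order interactions therefore needs more than the observation that all correlations are nearly equal.

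Our examples are worst cases. We have not bounded their couplings, and we do not suggest that typical recordings resemble them. It remains open whether the full imitation of Theorem~\ref{thm:mimic} is possible with $n\delta$ bounded. We also do not know whether the sparsity of the DG can be reproduced with $\delta\to0$ and $\Sigma\succeq\epsilon I$.

\end{document}
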